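# When does the Kaczmarz algorithm approximate every continuous function uniformly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm studied by Mycielski and Świerczkowski corrects an approximation of $f$, one node at a time, by a multiple of a reproducing kernel. We consider arbitrary continuous $f$ and real continuous normalized kernels on a compact metric space. Let the nodes be independent, with a common nonatomic law of full support, and assume an eigenfunction bound which is automatic for invariant kernels and Haar measure on compact groups. We prove that the algorithm converges uniformly in probability for every $f$ if and only if its mean converges uniformly for every $f$ and the Gaussian process whose covariance is the kernel has continuous paths. Both conditions hold for Sobolev kernels of integer order on compact connected homogeneous manifolds, with uniformly distributed nodes. For these kernels we also find the critical logarithmic exponent for almost sure convergence, and we construct one sequence of nodes which serves all continuous functions. On the circle this answers a question of Kwapień and Mycielski.

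## 1. Introduction and results

Our aim is to determine when the algorithm $\mathcal A$ of Mycielski and Świerczkowski [14] approximates all continuous functions. Their theorem controls the error for functions in the Hilbert space of the kernel. Their Problem 4 asks what survives in the uniform closure of that space, and their Problem 5 concerns nonabelian groups.

Let $X$ be a compact metric space and $k:X^2\to\mathbb R$ a continuous symmetric positive definite kernel with $k(x,x)=1$. Put $k_y=k(\cdot,y)$. Given a real function $f\in C(X)$ and nodes $x_0,x_1,\ldots$, the algorithm is

$$(\mathcal A)\qquad f_0=0,\qquad a_n=f(x_n)-f_n(x_n),\qquad f_{n+1}=f_n+a_nk_{x_n}.$$

(A kernel $\kappa$ with positive diagonal is brought to this form by dividing all functions by $\kappa(x,x)^{1/2}$.) The Hilbert space of $k$ is denoted by $H$, its norm by $\|\cdot\|$, and the uniform norm by $|\cdot|_\infty$. Thus $|v|_\infty\le\|v\|$.

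Except when we speak of a fixed sequence, the nodes are independent with a common law $\mu$ of full support. We write $|\cdot|_p$ for the norm of $L^p(\mu)$ and put

$$Ku(x)=\int k(x,y)u(y)\,d\mu(y),\qquad Q=I-K.$$

Then $f-\mathbf Ef_n=Q^nf$. We say that $\mathcal A$ *learns* $f$ if $|f-f_n|_\infty\to0$ in probability. By Mercer's theorem, $k(x,y)=\sum\lambda_j\varphi_j(x)\varphi_j(y)$ uniformly, where the $\varphi_j$ are orthonormal in $L^2(\mu)$, $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum\lambda_j=1$. We shall meet the condition

$$\text{(S)}\qquad \sum_{n\ge2}\frac{1}{n\sqrt{\log n}}\Big(\sum_{j>n}\lambda_j\Big)^{1/2}<\infty,$$

familiar from the work of Salem and Zygmund on random Fourier series [16].

Kwapień and Mycielski [10] proved that $f_n\to f$ almost surely when $f\in H$. The algorithm is also a form of stochastic gradient descent, and sharp mean square rates for $f\in H$ are given in [3, 6]. For averaged iterates there are $L^2$ bounds outside $H$ [7], and uniform bounds under smoothness assumptions [12]. We know of no earlier criterion for uniform convergence on all of $C(X)$.

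We begin with four examples, which are derived from the general theorems in Section 2.

**Example (A).** Let $X=\mathbb R/\mathbb Z$ and $k(x,y)=h(x-y)$, where

$$h(t)=\cosh(t-\tfrac12)/\cosh\tfrac12\qquad(0\le t\le1).$$

*There is a fixed sequence of nodes along which $f_n\to f$ uniformly for every $f\in C(X)$.*

Kwapień and Mycielski [10] asked for a function $h$ with $h(0)=1$ and a sequence of nodes having this property. (We follow the account of their question in [1, §1].)

**Example (B).** Let $X$ be a compact connected homogeneous Riemannian manifold of dimension $d\ge1$, for instance a torus, a sphere or $SO(n)$. Let $\mu$ have a density bounded above and away from zero. For an integer $s>d/2$, let $H$ be the Sobolev space with

$$\|v\|^2=c\sum_{i\le s}\int|\nabla^iv|^2\,d\mathrm{vol},$$

where $c$ is chosen so that $k(x,x)=1$. Write $\omega(f,\delta)$ for the modulus of continuity. Then:

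1. $\mathcal A$ learns every continuous function.
2. If $\omega(f,\delta)=o(\log^{-1/2}(1/\delta))$, then $f_n\to f$ uniformly almost surely.
3. For $0<\beta<1/2$ there is an $f$ with $\omega(f,\delta)=O(\log^{-\beta}(1/\delta))$ and $\sup|a_n|=\infty$ almost surely.
4. Along a suitable fixed sequence, $f_n\to f$ uniformly for all $f\in C(X)$.

**Example (C).** Let $X$ be an infinite compact metrizable group, not necessarily abelian, with Haar measure $\mu$, and let $k(x,y)=h(y^{-1}x)$. *Then $\mathcal A$ learns every continuous function if and only if all the Fourier coefficients $\hat h(\pi)$ are invertible, the convolution powers $(\delta_e-h)^{*n}$ are bounded in total variation, and* (S) *holds.*

The last condition does not follow from the others. On the circle, take

$$\hat h(j)=\frac{c}{(|j|+2)\log^\beta(|j|+2)},\qquad\beta>1.$$

For every such $\beta$ and every continuous $f$, we have $\mathbf Ef_n\to f$ uniformly. But $\mathcal A$ learns every continuous function exactly when $\beta>2$.

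**Example (D).** On the circle with Haar measure, let $h(t)=c\sum_{j\in\mathbb Z}e^{-(t-j)^2/a^2}$ be the periodic Gaussian proposed in [14]. *Then $\mathcal A$ learns a continuous $f$ if and only if the Fourier series of $f$ converges uniformly.*

For the main theorem we assume that there is a constant $R$ such that

$$\text{(R)}\qquad \sum_{\lambda_j\ge t}\varphi_j(x)^2\le R\,\#\{j:\lambda_j\ge t\}\qquad(x\in X,\ t>0).$$

This holds in (B) and (C), and whenever the eigenfunctions are uniformly bounded.

**Theorem 1.** *Let $\mu$ be nonatomic and assume* (R). *The following are equivalent.*

(a) *$\mathcal A$ learns every $f\in C(X)$.*

(b) *$Q^nf\to0$ uniformly for every $f\in C(X)$, and* (S) *holds.*

(c) *$Q^nf\to0$ uniformly for every $f\in C(X)$, and the centered Gaussian process with covariance $k$ has a version with continuous paths.*

*In that case $\mathbf E|f-f_n|_\infty^p\to0$ for all $1\le p<\infty$, and*

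$$(\mathbf E|f-f_n|_\infty^p)^{1/p}\le Cp\,|f|_\infty$$

*with $C$ independent of $f$, $n$ and $p$.*

For Hölder kernels one can treat each function separately, without (R).

**Theorem 2.** *Let $X\subset\mathbb R^D$ and let $k$ be Hölder continuous. Then $\mathcal A$ learns $f\in C(X)$ if and only if $Q^nf\to0$ uniformly.*

On connected spaces, convergence in probability cannot be replaced in Theorem 1 by almost sure convergence.

**Theorem 3.** *Let $X$ be connected, $\mu$ nonatomic and $k\not\equiv1$.*

(i) *For a residual set of $f\in C(X)$ we have $\sup|a_n|=\infty$ almost surely.*

(ii) *Suppose also that $X\subset\mathbb R^D$, and that there are $\alpha\in(0,1)$ and $C$ such that*

$$\text{(J)}\qquad\begin{gathered}\|k_x-k_y\|\le C|x-y|^\alpha,\qquad C^{-1}\delta^{1/\alpha}\le\mu(B(x,\delta))\le C\delta^\alpha,\\ |Q^nu|_\infty\le C\omega(u,n^{-\alpha})+Cn^{-\alpha}|u|_\infty\end{gathered}$$

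*for all $x,y\in X$, $0<\delta\le1$, $n\ge1$ and $u\in C(X)$. Then assertions 2 and 3 of Example* (B) *hold.*

Thus, under the hypotheses of (i), almost every sequence fails for some $f$. Nevertheless good sequences may exist.

**Theorem 4.** *Let $k$ be strictly positive definite and let $y_1,y_2,\ldots$ be distinct points. Let $I_mf$ be the linear combination of $k_{y_1},\ldots,k_{y_m}$ which interpolates $f$ at $y_1,\ldots,y_m$. Suppose that $I_mf\to f$ uniformly for every $f\in C(X)$. Then there is a fixed sequence of nodes, taken with repetitions from the $y_m$, along which $f_n\to f$ uniformly for every $f\in C(X)$.*

**Remark 1.** Apply Theorem 3(i) to the normalization of $\min(x,y)-xy$ on $[1/4,3/4]$. Extend the resulting target continuously to $[0,1]$, with value zero at the endpoints. It is then a uniform limit of combinations of the tent functions of [14]. Hence Problem 4 of [14] has a negative answer even for one fixed $f$ and almost every sequence in $[1/4,3/4]$.

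**Remark 2.** The Gaussian process enters Theorem 1 for the following reason. At finitely many random nodes a continuous function can imitate independent signs. When fed with such signs, $\mathcal A$ produces in the limit a Bernoulli process whose covariance is exactly $k$. We deduce (S) from its boundedness by the theorem of Bednorz and Latała [2]. The criterion resembles that of Marcus and Pisier for random Fourier series [13], but here the terms are dependent. To prove sufficiency we combine the doubly exponential blocks used for such series with two martingale expansions, one in each direction of time.

**Unsolved problems.** 1. What replaces Theorem 1 when (R) fails?

2. Is there a fixed sequence which serves all continuous functions for the kernel of Example (D)?

3. Is assertion 3 of Example (B) true for $\beta=1/2$?

## 2. Derivation of (A), (B), (C) and (D) from the theorems

From now on $C$ and $c$ denote positive constants which may change from line to line. Integrating (R) in $t$ gives

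$$\sum_jF(\lambda_j)\varphi_j(x)^2\le R\sum_jF(\lambda_j)\tag{1}$$

for every continuous nondecreasing $F$ with $F(0)=0$. Also $R\ge1$. We shall often use the inequality $\lambda(1-\lambda)^n\le\min(\lambda,1/n)$.

*Proof of* (A). The Fourier coefficients of $h$ are $c/(1+4\pi^2j^2)$. So $k$ is strictly positive definite and $H$ is dense in $C(X)$. Take any dense sequence of distinct points $y_m$. Between the nodes, $u=I_mf$ satisfies $u''=u$, so $|u|$ attains its maximum at a node. Thus $|I_mf|_\infty\le|f|_\infty$. On $H$ the $I_m$ are orthogonal projections increasing to the identity. Hence Theorem 4 applies. ∎

*Proof of* (B). For $0<\delta\le2$ put $[u]^2=\delta^{2s}\|u\|^2+|u|_2^2$. The usual interpolation and Sobolev inequalities give

$$\delta^i|\nabla^iu|_2\le C[u]\quad(i\le s),\qquad |u|_\infty\le C\delta^{-d/2}[u].\tag{2}$$

By Weyl's law and the minimax principle, $\lambda_j\asymp j^{-2s/d}$, so (S) holds. If $u$ is a combination of the $\varphi_j$ with $\lambda_j\ge t=\delta^{2s}$, then $[u]^2\le2|u|_2^2$. By (2), the left side of (R) is therefore at most $Ct^{-d/2s}$. This proves (R).

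Next we show that the powers of $Q$ are bounded on $C(X)$, using exponential weights as in [5]. Complexify the spaces. Let $0<|z|\le5/4$, $|\arg z|\ge\pi/4$ and $\delta=|z|^{1/2s}$. The form

$$b(u,v)=z\langle u,v\rangle-\int u\bar v\,d\mu$$

satisfies $|b(u,u)|\ge c[u]^2$. Fix $x$ and put $G=(z-K)^{-1}k_x$, so that $b(G,v)=\overline{v(x)}$.

Smoothing the distance function gives a function $\psi$ with $|\psi-\operatorname{dist}(x,\cdot)/\delta|\le C$ and $|\nabla^i\psi|\le C\delta^{-i}$ for $1\le i\le s$. Put $w=e^{\varepsilon\psi}$ and $u=wG$. The Leibniz rule and (2) give

$$|b(w^{-1}u,wu)-b(u,u)|\le C\varepsilon[u]^2.$$

For a small fixed $\varepsilon$ it follows that $[u]^2\le C|u(x)|\le C\delta^{-d/2}[u]$. Since $|w^{-1}|_2\le C\delta^{d/2}$, we obtain $|G|_1\le|w^{-1}|_2|u|_2\le C$.

Now $K(z-K)^{-1}f(x)=\int Gf\,d\mu$. Hence $(z-K)^{-1}$ has norm at most $C/|z|$ on $C(X)$. The spectrum of $K$ lies in $[0,1]$. Integrate $(1-z)^n(z-K)^{-1}$ over the boundary of

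$$\{|z|\le1/n\}\cup\{|\arg z|\le\pi/4,\ |z|\le5/4\}.$$

On the two segments and the outer arc we have $|1-z|\le e^{-c|z|}$, and on the inner arc $|1-z|^n\le e$. So the $Q^n$ are uniformly bounded (compare [15]).

Embed $X$ smoothly in some $\mathbb R^D$. Mollifying $u\in C(X)$ gives $v$ with $|u-v|_\infty\le\omega(u,\delta)$ and $\|v\|\le C\delta^{-s}|u|_\infty$. By (1),

$$|Q^nv(x)|\le\|v\|\,\|Q^nk_x\|\le C\|v\|\,n^{-1/2+d/4s}.$$

Taking $\delta=n^{-\alpha}$ with $\alpha$ small proves the last inequality of (J). The others follow from the Sobolev embedding and the assumption on $\mu$. Assertions 1–3 now follow from Theorems 1 and 3.

Hangelbroek, Narcowich and Ward [8] proved that, for this kernel, the norm on $C(X)$ of interpolation at a sufficiently dense finite set is bounded in terms of the ratio of its fill distance to its separation. Choose each $y_{m+1}$ as far as possible from $y_1,\ldots,y_m$. These ratios are then bounded, and assertion 4 follows as in (A). ∎

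*Proof of* (C). The eigenspaces of $K$ are invariant under left translations. So the left side of (R) is constant, and (R) holds with $R=1$. By the Peter–Weyl and Banach–Steinhaus theorems, the first two conditions in (C) say exactly that $Q^nf\to0$ uniformly for all $f$. Apply Theorem 1.

In the example on the circle, put $\lambda(t)=c(t+2)^{-1}\log^{-\beta}(t+2)$ and $m(t)=1-(1-\lambda(t))^n$. Summing by parts twice against the Fejér kernels, we bound the norm of $I-Q^n$ by $C\int_0^\infty(t+1)|m''(t)|\,dt$. Since $(t+1)|\lambda'|\le C\lambda$ and $(t+1)|\lambda''|\le C|\lambda'|$, this is at most

$$C\int_0^1\big(n(1-\lambda)^{n-1}+n(n-1)\lambda(1-\lambda)^{n-2}\big)\,d\lambda\le2C.$$

Finally, $\sum_{j>n}\lambda_j\asymp\log^{1-\beta}n$, so (S) means $\beta>2$. ∎

*Proof of* (D). Here $\hat h(j)=c'e^{-bj^2}$ with $b>0$. For large $n$, let $J(n)$ be the greatest $j$ with $n\hat h(j)\ge1$. This sequence increases to infinity and takes all large integer values. Let $S_J$ be the Fourier partial sum operator. The multiplier of $I-Q^n-S_{J(n)}$ at $j$ has modulus at most $Ce^{-b||j|-J(n)|}$. By the Riemann–Lebesgue lemma, $|f-Q^nf-S_{J(n)}f|_\infty\to0$. Apply Theorem 2. ∎

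## 3. The algorithm of Kaczmarz in both directions of time

Put $P_yu=u-u(y)k_y$ and $T_n=P_{x_{n-1}}\cdots P_{x_0}$. Then $f-f_n=T_nf$. On $H$, the operator $P_y$ is the orthogonal projection onto $k_y^\perp$. Hence, for $v\in H$ and $c_i(v)=(T_iv)(x_i)$, we have the identity used in [14]:

$$\|T_nv\|^2+\sum_{i<n}c_i(v)^2=\|v\|^2.\tag{3}$$

Iterating $f_{n+1}=P_{x_n}f_n+f(x_n)k_{x_n}$ and taking adjoints gives

$$f_n(x)=\sum_{j<n}f(x_j)\,(P_{x_{j+1}}\cdots P_{x_{n-1}}k_x)(x_j).\tag{4}$$

Write $\mathbf E_i$ for expectation given $x_0,\ldots,x_{i-1}$, and $\|\xi\|_p=(\mathbf E|\xi|^p)^{1/p}$. Put

$$e_n=T_nf,\qquad r_n=Q^nf,\qquad z_n=r_n-e_n=f_n-\mathbf Ef_n\in H.$$

Direct substitution gives two recursions:

$$z_{j+1}=Qz_j+e_j(x_j)k_{x_j}-Ke_j=P_{x_j}z_j+r_j(x_j)k_{x_j}-Kr_j.\tag{5}$$

The first yields the *forward expansion*

$$z_n=\sum_{j<n}Q^{n-1-j}\big(e_j(x_j)k_{x_j}-\mathbf E_j[e_j(x_j)k_{x_j}]\big).\tag{6}$$

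Iterate the second, pair with $v\in H$, and reverse the order of $x_0,\ldots,x_{n-1}$. This yields the *backward expansion*, an equality in law:

$$\langle z_n,v\rangle\overset{d}{=}\sum_{i<n}(Y_i-\mathbf E_iY_i),\qquad Y_i=r_{n-1-i}(x_i)\,c_i(v).\tag{7}$$

The first lemma is a form of the John–Nirenberg inequality.

**Lemma 1.** *Let $Y_i$ be finitely many random vectors in a Hilbert space, with $Y_i$ depending only on $x_0,\ldots,x_i$ and $\sum|Y_i|^2\le b^2$. Then $\|\sum(Y_i-\mathbf E_iY_i)\|_p\le Cpb$ for $p\ge1$. In particular,*

$$\|\langle z_n,v\rangle\|_p\le Cp\,\|v\|\max_{j<n}|r_j|_\infty.\tag{8}$$

*Proof.* The martingale has jumps at most $2b$. After any stopping time its remaining conditional variance is at most $b^2$. By Doob's inequality, it then moves by more than $2b$ with conditional probability at most $1/4$. Stopping at successive moves of this size shows that its norm exceeds $4mb$ with probability at most $4^{-m}$. This gives the first claim, and (8) follows from (3) and (7). ∎

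Define

$$\tau(t)=\sup_x\sum_j\min(\lambda_j,t)\varphi_j(x)^2.$$

By Dini's theorem, $\tau(t)\to0$ as $t\to0$.

**Lemma 2.** *For $p,m\ge1$ and $x\in X$ we have $(\mathbf E\|T_mk_x\|^p)^{1/p}\le Cp\,\tau(1/m)^{1/2}$.*

*Proof.* The eigenfunction expansion gives $m^{-1}\sum_{i<m}\|Q^ik_y\|^2\le\tau(1/m)$ for all $y$. Give $H^m$ the norm $(m^{-1}\sum_{i<m}\|v_i\|^2)^{1/2}$. By (6) with $f=k_x$,

$$(T_ik_x)_{i<m}=(Q^ik_x)_{i<m}-\sum_{j<m}(Y_j-\mathbf E_jY_j),$$

where $Y_j=c_j(k_x)\,(1_{i>j}Q^{i-1-j}k_{x_j})_{i<m}$. By (3), $\sum|Y_j|^2\le\tau(1/m)$, and the left side has norm at least $\|T_mk_x\|$. Apply Lemma 1. ∎

Since $H$ is separable and $\|T_nv\|$ decreases, we recover a result of [10]: almost surely $T_n\to0$ strongly on $H$. By (3), the map

$$U:H\to\ell^2,\qquad Uv=(c_i(v))_{i\ge0},$$

is then an isometry.

**Lemma 3.** *For every $f\in C(X)$, we have $\sum_n\mathbf E|T_nf|_4^4\le C\sum_n|Q^nf|_4^4$.*

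*Proof.* Use (7) with $v=k_y$. Burkholder's inequality and the inequality $\mathbf E(\sum\mathbf E_iY_i^2)^2\le4\mathbf E(\sum Y_i^2)^2$ (see [4] for both) give $\mathbf Ez_n(y)^4\le C\mathbf E(\sum Y_i^2)^2$. By (3) and the Cauchy–Schwarz inequality,

$$\mathbf Ez_n(y)^4\le C\sum_{i<n}\int r_{n-1-i}(x)^4\,\mathbf E(T_ik_y)(x)^2\,d\mu(x).$$

On $H$ the operators $T_i$ and $T_i^*$ have the same law. Hence

$$\int\mathbf E(T_ik_y)(x)^2\,d\mu(y)=\mathbf Ec_i(k_x)^2,$$

and these numbers have sum at most $1$. Integrate in $y$, sum over $n$, and use $T_nf=r_n-z_n$. ∎

**Lemma 4.** *If $\mathcal A$ learns $f$, then $\rho_n=|Q^nf|_\infty\to0$.*

*Proof.* By (7), $\mathbf Ez_n(x)^2\le\sum_{i<n}\rho_{n-1-i}^2\,\mathbf Ec_i(k_x)^2\le\max_{j<n}\rho_j^2$. If $(\rho_n)$ is bounded, we may split the sum at $i=m$, use Lemma 2, and let first $n$ and then $m$ tend to infinity. This gives

$$\limsup_n\,\sup_x\mathbf Ez_n(x)^2\le\limsup_n\rho_n^2.\tag{9}$$

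Suppose that $\rho_n\not\to0$. Then there are infinitely many $n$ with $\rho_n\ge c$ and $\sup_x\mathbf Ez_n(x)^2\le2\rho_n^2$. Indeed, take record values if $(\rho_n)$ is unbounded, and use (9) otherwise. At a point where $|r_n(x)|=\rho_n$, Cantelli's inequality gives $\mathbf P(|e_n(x)|\ge\rho_n/2)\ge1/9$. So $\mathcal A$ does not learn $f$. ∎

**Lemma 5.** *Let $\mu$ be nonatomic and $n\ge2$. There is a random $g\in C(X)$ with $|g|_\infty\le1$, independent of the nodes, with the following property. Given any $(x_0,\ldots,x_{n-1})$ outside a set of probability at most $2/n$, the values $g(x_j)$ are independent symmetric signs. Under* (J), *the Lipschitz constant of $g$ can be made at most $Cn^C$.*

*Proof.* Choose finitely many disjoint compact sets, each of measure at most $n^{-3}$, with total measure at least $1-n^{-2}$. With probability at least $1-2/n$, the nodes fall in distinct sets of this family. Take continuous functions with values in $[0,1]$ and disjoint supports, equal to $1$ on the respective sets, and add them with independent signs.

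Under (J), use a grid of cubes of side $cn^{-3/\alpha}$, each shrunk by the factor $1-n^{-2}/D$. Averaging over translates of the grid gives one with the required total measure. ∎

## 4. Proof of Theorem 1

For $l\ge0$ put

$$N_l=2^{2^l},\qquad\tau_l=\sum_j\min(\lambda_j,1/N_l),\qquad\delta_l=(2^l\tau_l)^{1/2}.$$

By (1), $\tau(1/N_l)\le R\tau_l$. Since $\lambda_j\le1/j$, we have

$$\tau_{l+1}-1/N_l\le\sum_{j>N_l}\lambda_j\le\tau_l.$$

Grouping the terms of (S) between consecutive $N_l$ shows that (S) is equivalent to $\sum\delta_l<\infty$.

### (b) implies (a) and (c)

Let $M$ bound the norms of the $Q^n$ on $C(X)$. Constants may now depend on $M$ and $R$.

*Step 1: blocks.* The operator $I-Q^n$ has the integral kernel $\sum_{i<n}\langle Q^ik_x,k_y\rangle$. This kernel is bounded by $n$, and its $L^1$ norm in $y$ is at most $M+1$. Hölder's inequality gives

$$|(I-Q^n)u|_\infty\le(M+1)\,n^{1/q}|u|_q.$$

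Put $n_0=0$, $n_l=N_l$ for $l\ge1$, and $D_l=Q^{n_l}-Q^{n_{l+1}}$. For $v\in H$ we obtain

$$v=\sum_lD_lv,\qquad|D_lv|_\infty\le C|Q^{n_l}v|_q\quad\text{whenever }q\ge2^{l+1}.\tag{10}$$

Let $w_n=\sum_j\min(\lambda_j,1/n)^2$. By (1) and the Cauchy–Schwarz inequality, for $n\ge N_l$ we have

$$\|Q^nk_x\|^2\le R\tau_l,\qquad|Q^nk_x|_\infty\le R\tau_l,\qquad|Q^nk_x|_2^2\le Rw_n.\tag{11}$$

Summing separately for each $j$ gives $\sum_{n\ge N_l}w_n\le3\tau_l$. Since $\tau_0\ge1/2$, we also have $\|Q^{n_l}k_x\|^2\le2R\tau_l$ for every $l\ge0$.

*Step 2: the backward estimate.* Let $|f|_\infty=1$ and $p\ge1$. Apply (10) with $q=\max(p,2^{l+1})$, then Fubini's theorem, and then (8) with $v=Q^{n_l}k_x$. We get

$$\big\||D_lz_n|_\infty\big\|_p\le C(p+2^l)\,\tau_l^{1/2}.\tag{12}$$

These bounds need not be summable in $l$. The next step replaces $2^l$ by $2^{l/2}$, at the cost of a factor which will be absorbed.

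*Step 3: the forward estimate.* Fix a time horizon $n^*$. Put $\zeta_j=|e_j|_\infty$ and

$$\Lambda=\max_{j\le n^*}\,\sup_{p\ge1}\|\zeta_j\|_p/p.$$

Then $1\le\Lambda<\infty$, because $\zeta_0=1$ and $\zeta_j\le2^j$. We claim that

$$\big\||D_lz_n|_\infty\big\|_p\le Cp\Lambda\delta_l\qquad\text{if }n\le n^*,\ l\ge1,\ \delta_l\le1,\ 1\le p\le2^l.\tag{13}$$

Let $L=6p\Lambda$. Expanding the exponential gives $\mathbf E\exp(\zeta_j/6\Lambda)\le2$, and hence $\|\exp(\zeta_j/L)\|_p\le2$. Therefore the variable

$$W=\tau_l^{-1}\sum_{j<n}w_{N_l+n-1-j}\exp(\zeta_j/L)$$

satisfies $\|W\|_p\le6$.

Put $Z=Q^{N_l}z_n$ and fix $x$. By (6), $Z(x)=\sum_{j<n}(Y_j-\mathbf E_jY_j)$, where now

$$Y_j=e_j(x_j)\,(Q^{N_l+n-1-j}k_x)(x_j).$$

Let $\theta=\delta_l/(2RL\tau_l)$. By (11),

$$\theta|Y_j|\le\zeta_j/2L,\qquad\mathbf E_jY_j^2\le R\zeta_j^2\,w_{N_l+n-1-j}.$$

We use $e^y-1-y\le y^2e^{|y|}$, and $y^2\le4e^{y/2}$ for $y\ge0$. They give

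$$\log\mathbf E_j\exp\big(\pm\theta(Y_j-\mathbf E_jY_j)\big)\le\theta^2\exp(\zeta_j/2L)\,\mathbf E_jY_j^2\le2^l\tau_l^{-1}w_{N_l+n-1-j}\exp(\zeta_j/L).$$

Successive conditioning yields $\mathbf E\exp(\pm\theta Z(x)-2^lW)\le1$. Thus $V(x)=(\theta|Z(x)|-2^lW)_+$ satisfies $\mathbf P(V(x)>t)\le2e^{-t}$, and so $\|V(x)\|_q\le2q$ for $q=2^{l+1}$.

The variable $W$ does not depend on $x$. Hence $\theta|Z|_q\le2^lW+|V|_q$. As $p\le q$, it follows that

$$\big\||Z|_q\big\|_p\le10\cdot2^l/\theta=20RL\delta_l.$$

Together with (10), this proves (13).

*Step 4: absorption.* Let $l_0\ge1$ be such that $\delta_l\le1$ for $l\ge l_0$. Sum over the blocks, using (12) if $l<l_0$ or $p>2^l$, and (13) otherwise. Since $e_n=r_n-z_n$, we get

$$\Lambda\le M+C2^{l_0}+C\Lambda\sum_{l\ge l_0}\delta_l,$$

where $C$ is independent of $l_0$, $f$ and $n^*$. Choose $l_0$ so that the coefficient of $\Lambda$ on the right is at most $1/2$. This proves the moment inequality of Theorem 1.

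For $v\in H$ we have $\mathbf E|T_nv|_\infty^p\to0$ by dominated convergence. The space $H$ is dense in $C(X)$, because $f-Q^nf\in H$. So the moment inequality extends this convergence to all $f$, which proves (a).

*Step 5: the Gaussian process.* Let $\gamma_j$ be independent standard Gaussian variables. For a finite set $J$ put

$$G_J=\sum_{j\in J}\gamma_j\lambda_j^{1/2}\varphi_j,\qquad\eta_J=\sup_x\sum_{j\in J}\lambda_j\varphi_j(x)^2.$$

The variable $Q^{n_l}G_J(x)$ is Gaussian with variance at most $\min(2R\tau_l,\eta_J)$. By (10),

$$\mathbf E|G_J|_\infty\le C\sum_l2^{l/2}\min(\tau_l,\eta_J)^{1/2}.$$

This tends to zero as $\min J\to\infty$. So the Gaussian series converges in mean in $C(X)$, which proves (c).

### Each of (a) and (c) implies (b)

By Lemma 4, only (S) has to be proved. Consider the random subset $\mathcal T=\{Uk_x:x\in X\}$ of $\ell^2$. For independent symmetric signs $\varepsilon_i$, put

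$$b(\mathcal T)=\mathbf E_\varepsilon\sup_{t\in\mathcal T}\sum_i\varepsilon_it_i.$$

Suprema of processes are taken over a countable dense set.

*Step 1: $b(\mathcal T)<\infty$ almost surely.* Assume (c). Since $U$ is an isometry, $\sum\gamma_ic_i(k_x)$ is, given the nodes, a Gaussian process with covariance $k$. Its expected supremum is finite, and it is at least $\sqrt{2/\pi}\,b(\mathcal T)$.

Assume (a). Apply the Banach–Steinhaus theorem to the maps $f\mapsto f_n$, with convergence in probability in the range. For each $\eta>0$ it gives a $B$ such that $\mathbf P(|f_n|_\infty>B)\le\eta$ for all $n$ and all $|f|_\infty\le1$. Take for $f$ the function of Lemma 5, use (4), and reverse the nodes. We obtain

$$\mathbf P\Big(\sup_x\Big|\sum_{i<n}\varepsilon_ic_i(k_x)\Big|>B\Big)\le\eta+2/n.$$

By Fatou's lemma, the infinite Bernoulli series is almost surely bounded in $x$. A bounded Bernoulli process has an integrable supremum [2, Theorem 2.5]. So again $b(\mathcal T)<\infty$ for almost all sequences of nodes.

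We use the theorem of Bednorz and Latała [2, Theorem 1.1] together with Talagrand's majorizing measure theorem ([17]; see [2, formula (1)]). They give the following statement.

(BL) *If $\mathcal T$ lies in the unit ball of $\ell^2$ and $b(\mathcal T)<\infty$, there are $B<\infty$ and sets $A_l$, each consisting of at most $N_l$ vectors of norm at most $B$, such that every $t\in\mathcal T$ can be written as $t^1+t^2$ with*

$$\sum_i|t_i^1|\le B,\qquad\sum_l2^{l/2}\operatorname{dist}(t^2,A_l)\le B.$$

It remains to show that the $\ell^1$ parts cannot compensate for a failure of (S). Suppose that $\Sigma_n=\sum_{l\le n}\delta_l\to\infty$.

*Step 2: test vectors.* Let $\Pi_l$ be the orthogonal projection of $H$ onto the closed span of the $\varphi_j$ with $\lambda_j\le1/N_{l+1}$. Suppressing $x$ and $l$ in the notation, put

$$v=\Pi_lk_x,\qquad u=Uv,\qquad t=Uk_x.$$

Then $\|u\|_{\ell^2}^2=\langle u,t\rangle=\|v\|^2\le R\tau_l$. At most $N_{l+1}$ eigenvalues exceed $1/N_{l+1}$, so

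$$\tau_{l+2}\le\int\langle u,t\rangle\,d\mu(x)+1/N_{l+1}.\tag{14}$$

If $a\in\ell^2$ does not depend on $x$, then $\langle u,a\rangle=(\Pi_lU^*a)(x)$. Therefore

$$\int\langle u,a\rangle^2\,d\mu(x)\le\|a\|_{\ell^2}^2/N_l^2.\tag{15}$$

Furthermore, $|Q^iv(y)|=|\langle Q^iv,\Pi_lk_y\rangle|\le R\tau_l$ and $\sum_i|Q^iv|_2^2\le\|v\|^2$. Lemma 3 gives

$$\mathbf E\sum_iu_i^4=\sum_i\mathbf E|T_iv|_4^4\le C\tau_l^3.\tag{16}$$

*Step 3: truncation.* Let $L$ be a large constant. Let $\chi_l$ replace the first $N_l$ coordinates of a sequence by zero, and each other coordinate by the nearest point of $[-L\tau_l,L\tau_l]$. Write

$$t=t'+t''+\chi_lt,$$

where $t'$ consists of the first $N_l$ coordinates of $t$. By (3) and Lemma 2,

$$\mathbf E\sum_i|t_i''|^{4/3}\le(L\tau_l)^{-2/3}\,\mathbf E\|T_{N_l}k_x\|^2\le CL^{-2/3}\tau_l^{1/3}.$$

Put $\beta_l=\int|\langle u,t''\rangle|\,d\mu(x)$. Hölder's inequality and (16) give $\mathbf E\beta_l\le CL^{-1/2}\tau_l$. Fix $L$ so that $\mathbf E\beta_l\le\tau_l/400$ for all $l$. By Fatou's lemma, with positive probability

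$$\liminf_n\Sigma_n^{-1}\sum_{l\le n}(2^l\beta_l)^{1/2}\le1/10.\tag{17}$$

Fix a sequence of nodes for which (17) holds, $U$ is an isometry, and $b(\mathcal T)<\infty$.

*Step 4: the contradiction.* Apply (BL), and define the continuous functions

$$d_l(x)=\min_{a\in A_l}\|\chi_lt-\chi_la\|_{\ell^2}.$$

The $i$th coordinates of $\chi_lt$ and $\chi_lt^2$ differ by at most $\min(|t_i^1|,2L\tau_l)$. Hence

$$2^{l/2}d_l(x)\le\delta_l\Big(2L\sum_{i\ge N_l}|t_i^1|\Big)^{1/2}+2^{l/2}\operatorname{dist}(t^2,A_l).$$

Thus $\Sigma_n^{-1}\sum_{l\le n}2^{l/2}d_l(x)$ is uniformly bounded and tends to zero for each $x$. With $\bar d_l=\int d_l\,d\mu$, we conclude that

$$\sum_{l\le n}2^{l/2}\bar d_l=o(\Sigma_n).\tag{18}$$

Apply (15) to the first $N_l$ unit vectors, and to the vectors $\chi_la$ with $a\in A_l$. This gives

$$\int|\langle u,t'\rangle|\,d\mu\le N_l^{-1/2},\qquad\int\max_{a\in A_l}|\langle u,\chi_la\rangle|\,d\mu\le BN_l^{-1/2}.$$

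So (14) yields

$$\tau_{l+2}\le\beta_l+(R\tau_l)^{1/2}\bar d_l+(B+2)N_l^{-1/2}.$$

Multiply by $2^l$ and take square roots:

$$\tfrac12\delta_{l+2}\le(2^l\beta_l)^{1/2}+R^{1/4}\big(\delta_l\,2^{l/2}\bar d_l\big)^{1/2}+(B+2)^{1/2}\,2^{l/2}N_l^{-1/4}.$$

Sum over $l\le n$ and divide by $\Sigma_n$. The left side has lower limit at least $1/2$. The second term on the right contributes $o(1)$, by (18) and the Cauchy–Schwarz inequality, and the third is summable. Now (17) gives $1/2\le1/10$, a contradiction. ∎

## 5. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Necessity is Lemma 4. Suppose that $Q^nf\to0$ uniformly. By (8) with $v=k_x-k_y$, there is an $\alpha>0$ such that, for every $p$,

$$\sup_n\|z_n(x)-z_n(y)\|_p\le C_p|x-y|^\alpha.$$

Take $p>D/\alpha$. Kolmogorov's criterion, in its entropy form [11, §11.1], shows that the $z_n$ are equicontinuous in probability in the uniform norm. By (9) they tend to zero in probability at each point. Hence $|z_n|_\infty\to0$ in probability. ∎

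*Proof of Theorem 3(i).* We first find patterns of nodes which amplify signs. Since $X$ is connected and $k\not\equiv1$, there is a $\gamma>0$ such that $k(y,y_0)^2<1-\gamma$ on a nonempty open set of pairs. Take such a pair and a large $m$, and let $\eta=(\gamma/16m)^{1/2}$. For points $y_1,\ldots,y_m$ still to be chosen, put

$$v_0=k_y,\qquad v_{i+1}=P_{y_i}v_i,\qquad b_i=v_i(y_i).$$

Let $1\le i\le m$, and suppose that $\eta\le|b_j|\le2\eta$ for $1\le j<i$. By (3) and the formula $v_i=k_y-\sum_{j<i}b_jk_{y_j}$,

$$\gamma-4m\eta^2\le\|v_i\|^2\le(2+2m\eta)|v_i|_\infty.$$

If $m$ is so large that $8\eta\le\gamma$, this gives $|v_i|_\infty\ge2\eta$. Also $v_i(y_{i-1})=0$. By connectedness, $|v_i(x)|=3\eta/2$ at some $x$. So the set of $y_i$ for which $\eta\le|b_i|\le2\eta$ has measure at least

$$\nu(\eta)=\inf_x\mu\{x':\|k_{x'}-k_x\|<\eta/2\}>0.$$

Thus the tuples $(y,y_0,\ldots,y_m)$ with $\sum_{i=1}^m|b_i|\ge m\eta$ have measure at least $c\nu(\eta)^m$.

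Run $\mathcal A$ with independent signs in place of the values $f(x_j)$, and cut time into blocks of length $m+2$. Suppose that a block ends at time $n$ and that its nodes, read backwards, form such a tuple. By (4), $b_1,\ldots,b_m$ are the coefficients in $f_n(x_n)$ of $m$ signs of that block. At least one choice of these signs makes $|f_n(x_n)|\ge m\eta$.

So, whatever the past, each block produces an error of size at least $m\eta-1$ with probability at least $\pi_m=c(\nu(\eta)/2)^m$. By the time $n(m)=(m+2)\lceil m/\pi_m\rceil$, such an error has occurred with probability at least $1-e^{-m}$.

Write $A(f)=\sup_n|a_n|$. By Lemma 5 with $n=n(m)$ and Fubini's theorem, there are nonrandom $g_m\in C(X)$ such that

$$|g_m|_\infty\le1,\qquad\mathbf P\big(A(g_m)\ge c\sqrt m\big)\to1.\tag{19}$$

Now let $F$ be a Banach space continuously embedded in $C(X)$. Suppose that $u_m\to0$ in $F$ while $A(u_m)\to\infty$ in probability. The sets

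$$O_r=\{f\in F:\mathbf P(A(f)>r)>1-1/r\}\qquad(r=1,2,\ldots)$$

are open, by Fatou's lemma. If $A(u_m)>2r$, then at most one of the functions $f+iu_m$, $1\le i\le3r$, has $A\le r$. So for large $m$ one of them belongs to $O_r$, and $O_r$ is dense. By Baire's theorem, $A(f)=\infty$ almost surely for a residual set of $f\in F$. Taking $F=C(X)$ and $u_m=m^{-1/4}g_m$ proves (i). ∎

*Proof of Theorem 3(ii).* For divergence, let $F$ be the space with norm

$$|f|_\infty+\sup_{\delta\le1/2}\omega(f,\delta)\log^\beta(1/\delta).$$

By (J), $\nu(\eta)\ge c\eta^C$, so $\log n(m)\le Cm\log m$. The Lipschitz bound in Lemma 5 gives $\|g_m\|_F\le C(m\log m)^\beta$. In view of (19), the preceding argument applies with $u_m=m^{-\beta'}g_m$, where $\beta<\beta'<1/2$.

For convergence, let $|f|_\infty\le1$ and $\omega(f,\delta)=o(\log^{-1/2}(1/\delta))$. By (J), the $r_j$ are uniformly bounded and

$$\rho=\max\Big(1/\log n,\ \sup_{j\ge n/2}|r_j|_\infty\Big)=o(\log^{-1/2}n).$$

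Since $\min(\lambda,1/m)\le2m^{-1}\sum_{i<m}\lambda(1-\lambda)^i$, condition (J) applied to $u=k_x$ gives $\tau(1/m)\le Cm^{-\alpha^2}$.

Fix $x$ and $\varepsilon\in(0,1)$. Take $v=k_x$ in (7), and split the sum at $m=\lfloor n^{\alpha^2/2}\rfloor$. Apply Lemma 1 conditionally on the first $m$ nodes, and then Lemma 2. The sum over $i\ge m$ has $L^p$ norm at most $Cp^2m^{-\alpha^2/2}$ for every $p$. So its modulus exceeds $\varepsilon$ with probability $O(n^{-B})$ for every $B$.

For $i<m$ and large $n$, the index $j=n-1-i$ is at least $n/2$. Let $u$ be either $\theta T_ik_x$ or $\tanh(\theta T_ik_x)$, with $\theta$ real. Since $\|T_ik_x\|\le1$, condition (J) gives

$$\Big|\int r_ju\,d\mu\Big|=\Big|\int f\,Q^ju\,d\mu\Big|\le C|\theta|\,n^{-\alpha^2}.\tag{20}$$

In particular, $\sum_{i<m}|\mathbf E_iY_i|\le Cmn^{-\alpha^2}\to0$. By convexity, with $c_i=c_i(k_x)$,

$$e^{\theta Y_i/\rho}\le\cosh(\theta c_i)\,\big(1+\rho^{-1}r_j(x_i)\tanh(\theta c_i)\big).$$

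By (3), the product of the first factors is at most $e^{\theta^2/2}$. The second factors are nonnegative. For $\theta=\pm\varepsilon/\rho$, their conditional means are at most $1+Cn^{-\alpha^2}\log^2n$, by (20). Their product therefore has mean at most $2$ for large $n$. Markov's inequality gives

$$\mathbf P\Big(\Big|\sum_{i<m}Y_i\Big|>\varepsilon\Big)\le4e^{-\varepsilon^2/2\rho^2}.$$

We have shown that $\sup_x\mathbf P(|z_n(x)|>3\varepsilon)=O(n^{-B})$ for every $B$. By (5), $\|z_n\|\le Cn$, so $|z_n(x)-z_n(y)|\le Cn|x-y|^\alpha$. Hence a net of $O(n^C)$ points determines $|z_n|_\infty$ to within $\varepsilon$. By the Borel–Cantelli lemma, $|z_n|_\infty\to0$ almost surely. Since $|r_n|_\infty\to0$, the proof is complete. ∎

## 6. Proof of Theorem 4

Let $V_m=\operatorname{span}(k_{y_1},\ldots,k_{y_m})$ and $J_m=I-I_m$, with $J_0=I$. By the Banach–Steinhaus theorem, the norms of the $J_m$ on $C(X)$ are bounded by some $\Lambda$. On $H$, $J_m$ is the orthogonal projection onto $V_m^\perp$.

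Call $P_{y_m}\cdots P_{y_1}$ an *$m$-sweep*. Each of its factors fixes every function which vanishes at $y_1,\ldots,y_m$. By Kaczmarz's theorem [9], its powers tend to zero on $V_m$.

We measure errors by the operator norm $\|\cdot\|_*$ from $C(X)$ to $H$. This norm dominates the operator norm on $C(X)$, and it does not increase under left multiplication by any $P_y$.

Suppose that we have chosen finitely many nodes from $y_1,\ldots,y_m$, and that the product $T$ of their projections satisfies

$$\|T-J_m\|_*\le2^{-m}.\tag{21}$$

For $m=0$ the empty product will do. We shall add nodes so as to obtain (21) for $m+1$, keeping every intermediate product of norm at most $2\Lambda+3$ on $C(X)$.

Put $y=y_{m+1}$, $g=J_mk_y$ and $\sigma=g(y)=\|g\|^2\in(0,1]$. Uniqueness of interpolation gives

$$J_mf-J_{m+1}f=(J_mf)(y)\,g/\sigma.$$

For $0\le t\le1$, let $F_t=tJ_m+(1-t)J_{m+1}$. This operator has norm at most $\Lambda$ on $C(X)$. The function $F_tf$ vanishes at $y_1,\ldots,y_m$, and its value at $y$ is $t(J_mf)(y)$. So for any product $W$ of projections at $y_1,\ldots,y_m$,

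$$WP_yF_tf=F_tf-t(J_mf)(y)\,Wk_y.$$

Since $|Wk_y|_\infty\le1$, all these operators have norm at most $2\Lambda$ on $C(X)$. When $W$ runs through the powers of the $m$-sweep, $Wk_y\to g$ in $H$. Hence

$$\|WP_yF_t-F_{(1-\sigma)t}\|_*\to0\qquad\text{uniformly in }t.$$

Choose $r\ge1$ with $\|F_{(1-\sigma)^r}-J_{m+1}\|_*\le1$. Then choose a power $W$ of the $m$-sweep for which the last displayed norm is at most $1/r$ for all $t$. Append the nodes of $(WP_y)^r$.

The initial error (21) and the errors of the $r$ rounds add up to at most $2$ in $\|\cdot\|_*$. So all intermediate products have norm at most $2\Lambda+2$ on $C(X)$, and the new product $T'$ satisfies $\|T'-J_{m+1}\|_*\le3$.

The range of $T'-J_{m+1}$ lies in $V_{m+1}$. Appending sufficiently many $(m+1)$-sweeps therefore gives (21) for $m+1$. During these sweeps the norms on $C(X)$ are at most $\Lambda+3$. This completes the induction.

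For the resulting infinite sequence, the $T_n$ are uniformly bounded on $C(X)$. Let $v\in H$. The vectors $J_mv$ converge in $H$, and their limit is zero by hypothesis. Since $\|T_nv\|$ decreases, (21) gives $\|T_nv\|\to0$. The hypothesis also shows that $H$ is dense in $C(X)$. Hence $f-f_n=T_nf\to0$ uniformly for every $f\in C(X)$. ∎
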